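# Sharp Speed Limits for Governed Robots in Narrow Corridors: The Price of Convex Motion Prediction under Non-overshooting Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accurate motion prediction lets a reference governor move a robot faster. We determine how much speed it can provide in a narrow corridor. We consider an $n$th-order robot under linear control with fixed real characteristic roots $-1/\tau_1,\dots,-1/\tau_n<0$, in a tube of radius $\varepsilon$ around a fixed smooth curve of curvature $\kappa$. As $\varepsilon\to0$, the least crossing time over all planners, governors and predictions is $(\tfrac{\beta}{2}\int\sqrt\kappa\,ds+o(1))/\sqrt\varepsilon$. With $\mu=\sum\tau_i$ and $\sigma^2=\sum\tau_i^2$, we prove that $\beta=(\mu^2+\sigma^2)/(2\mu)$ for convex predictions. For unrestricted predictions $\beta=\sigma$, provided that no curved piece of the centerline is a braking trajectory of the robot. Vandermonde simplexes attain the convex optimum at order two, and at order three for roots evenly spaced over $[-2,-1]$. A different simplex attains it at every order. For circular corridors with radius ratio at most $\sqrt e$ and $n\le9$, we also find the exact maximal sustained angular speed.

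## I. Introduction

A reference governor keeps a robot safe by issuing only those goal positions at which the robot could come to rest without a collision. İşleyen, van de Wouw and Arslan [1] use this principle to extend first-order motion planners to high-order robots, certifying each goal by a set that contains the predicted motion. In their corridor simulations, Vandermonde simplexes give faster motion than Lyapunov ellipsoids, and the robot slows down as its order grows. They conclude that prediction accuracy is a key factor. This leaves open how much a still better prediction, planner or governor could gain.

In this paper, we answer this question for narrow corridors and non-overshooting control, including the leading constant. The closed loop averages past governor positions over a random delay with mean $\mu$ and standard deviation $\sigma$. With ideal prediction only $\sigma$ limits the speed, whereas every convex prediction also pays for $\mu$.

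### A. Motivation and Relevant Literature

Governed navigation was introduced with energy-based safety certificates [2]. It was refined using directional ellipsoids aimed at corridors [3], Vandermonde simplexes [1], [4], and time governors [5]. These works prove safety, convergence and trajectory bounds, and compare designs in simulation. The least conservative certificate is the predicted trajectory itself, which corresponds to the maximal output admissible set [6]. We know of no published sharp travel-time bound for governed navigation in curved corridors.

Several of our ingredients are classical. A servo that follows a circle at constant speed has a radial error determined by its frequency response [7], and this effect underlies our upper bounds. Related minimum-time contouring problems are solved numerically, for example in [8]. The integral $\int\sqrt\kappa\,ds$ governs polygonal approximation of convex curves [9]. Our optimal simplex is a Gelfond–Bézier control simplex [10], and our lower bounds use quadratic differential forms [11]. The main new step is a matching converse: a governor that jumps, oscillates or cuts corners cannot improve the leading constant of steady motion.

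### B. Contributions and Organization of the Paper

Section II defines the optimal crossing times. Section III proves matching upper and lower bounds for convex and for unrestricted prediction (Theorem 1). Section IV compares Vandermonde simplexes, ellipsoids and unions of convex sets with these limits. Section V treats circular corridors of finite width (Theorem 2) and evaluates the constants for the gains of [1]. Section VI concludes.

## II. Speed Limits for Governed Robots: Problem Formulation

Let $\gamma:I\to\mathbb R^d$, $d\ge2$, be a smooth injective unit-speed curve, where the compact interval $I$ contains $[0,L]$ in its interior. Its curvature $\kappa=\|\gamma''\|$ may vanish. Define

$$\mathcal F_\varepsilon=\{p:\operatorname{dist}(p,\gamma(I))\le\varepsilon\},\qquad J=\int_0^L\sqrt{\kappa(s)}\,ds .$$

For small $\varepsilon$, each point $p$ of the free space $\mathcal F_\varepsilon$ has a unique nearest point $\gamma(s(p))$. The function $s$ is Lipschitz, and it is smooth in a fixed neighborhood of $\gamma([0,L])$.

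The robot position $x$ follows the governor position $y$ under the non-overshooting proportional higher-order derivative (PhD) control of [1]. With $D=d/dt$, this is

$$q(D)x=y,\qquad q(z)=\prod_{i=1}^n(1+\tau_iz),\qquad \tau_1\ge\dots\ge\tau_n>0. \tag{1}$$

We assume (1) throughout and set

$$\mu=\sum_i\tau_i,\qquad \sigma^2=\sum_i\tau_i^2,\qquad \beta_{\rm cvx}=\frac{\mu^2+\sigma^2}{2\mu}\in[\sigma,\mu].$$

A *motion* is a solution of (1) with any piecewise continuous $y$ and any initial state. All limits are taken as $\varepsilon\to0$ with $\gamma$ and $q$ fixed. Constants $c,C>0$ do not depend on $\varepsilon$ or on the motion.

**Definition 1** (Braking Curve). The *braking curve* $b_t(u)$, $u\ge0$, is the trajectory that the robot would follow if $y$ were frozen at time $t$. The closure $B_t$ of its image is connected and contains $x(t)$ and $y(t)$.

Write $X=(x^{(1)},\dots,x^{(n)})$. The derivative $b_t'$ solves $q(D)b_t'=0$ with initial data $X(t)$. Hence there are bounded, linearly independent scalar functions $g_j$ with

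$$b_t(u)-x(t)=\sum_{j=1}^n g_j(u)\,x^{(j)}(t),\qquad c\|X\|\le\sup_u\|b_t(u)-x(t)\|\le C\|X\|. \tag{2}$$

The same inequalities hold after projecting all vectors onto a subspace of $\mathbb R^d$.

**Definition 2** (Certified Crossing). A motion is *certified* if at every time there is a set $M_t$ with $B_t\subseteq M_t\subseteq\mathcal F_\varepsilon$. A motion on $[0,T]$ is a *crossing* if $s(x(0))\le0$ and $s(x(T))\ge L$. Let $T^{\rm all}_\varepsilon$ be the infimal duration of a certified crossing, and let $T^{\rm cvx}_\varepsilon$ be the infimum when each $M_t$ must be convex.

This definition covers the governor of [1],

$$\dot y=k_g\min(\Lambda,\|r(y)\|)\,\frac{r(y)}{\|r(y)\|}, \tag{3}$$

started with $\Lambda>0$. Here $r$ is the reference planner, and the safety level $\Lambda$ is the distance from the predicted set to $\partial\mathcal F_\varepsilon$, or zero if $x\notin\mathcal F_\varepsilon$. Indeed, when $\Lambda>0$, the component of the prediction that contains $B_t$ is a certificate. Certificates pass to limits of such times, and they remain valid while $y$ stands still because $B_t$ then shrinks. Both steps preserve convexity.

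**Definition 3** (Nonresonant Corridor). The curve $\gamma$ is *nonresonant* if no braking curve contains a nondegenerate subarc of $\gamma$ on which $\kappa>0$.

Circular arcs are nonresonant, as is any curve on a bounded algebraic set. A braking curve sharing a subarc with it would stay on that set for all real $u$ by analyticity, whereas nonconstant braking curves are unbounded as $u\to-\infty$.

Some such condition is needed for $T^{\rm all}_\varepsilon$. For $\tau=(1,\frac12)$, the robot can coast along the parabola $(e^{-u},e^{-2u})$ with $y$ fixed, however small $\varepsilon$ is.

## III. Speed Limits for Governed Robots: General Framework

We first associate a number with each linear prediction and show that it gives an achievable crossing time. We then prove lower bounds that hold for linear and nonlinear predictions alike.

### A. Fundamental Motion Prediction Elements

Consider real polynomials $f(z)=1+f_1z+\dots+f_nz^n$, with $f_2=0$ if $n=1$. By (1), the point $f(D)x$ is a linear function of the robot state and $y$.

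**Definition 4** (Linear Prediction). A *linear prediction* is a compact set $\mathcal K$ of such polynomials for which $\{f(D)x(t):f\in\mathcal K\}$ always contains $B_t$. The *lag* and *variance* of $f$, and the *spread* of $\mathcal K$, are

$$m(f)=\mu-f_1,\qquad v(f)=\sigma^2-f_1^2+2f_2,\qquad \beta(\mathcal K)=\Big(\max_{\mathcal K}v-\min_{\mathcal K}v\Big)^{1/2}.$$

Linear predictions meet the boundedness and Lipschitz requirements of [1]. Note that $m$ and $v+m^2$ are affine in $f$, so $v$ is concave.

By (2), $B_t$ itself is a linear prediction. Another is the *cascade simplex*

$$\operatorname{conv}\big(c_0(D)x,\dots,c_n(D)x\big),\qquad c_j(z)=\prod_{i\le j}(1+\tau_iz),$$

whose first vertex is $x$ and whose last vertex is $y$.

**Proposition 1** (Two Basic Spreads). *The cascade simplex contains $B_t$ and has spread $\beta_{\rm cvx}$. The prediction $B_t$ has spread $\sigma$.*

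*Proof.* Along the braking curve, the points $p_j=c_j(D)b_t$ satisfy $\tau_j\dot p_{j-1}=p_j-p_{j-1}$ and $\dot p_n=0$. This is the backward equation of a Markov chain that moves from $j-1$ to $j$ after an exponential time with mean $\tau_j$. Start the chain at $0$, let $\pi(u)$ be its law at time $u$, and let $\xi$ be its arrival time at $n$. Then

$$b_t(u)=\sum_{j=0}^n\pi_j(u)\,c_j(D)x(t), \tag{4}$$

which proves the containment.

The remaining time from state $j$ has mean $\sum_{i>j}\tau_i=m(c_j)$ and variance $\sum_{i>j}\tau_i^2=v(c_j)$. So for a convex combination of the $c_j$, the numbers $m$ and $v$ are the mean and variance of the corresponding mixture. In particular $v\ge0$, with equality at $c_n=q$.

For the weights $\pi(u)$, the mixture is the law of $(\xi-u)_+$. This is a 1-Lipschitz function of $\xi$, so $v\le\operatorname{Var}\xi=\sigma^2$, with equality at $u=0$.

At a vertex with $m>0$, we have $v\le\sigma^2$ and $v\le m^2\le m\mu$. Therefore $v/m-\sigma^2/\mu\le v(\mu-m)/(m\mu)\le\mu-m$, that is,

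$$v+m^2\le2\beta_{\rm cvx}\,m. \tag{5}$$

This affine inequality also holds at $q$, and hence on the whole simplex. It gives $v\le\beta_{\rm cvx}^2$. Equality holds in (5) along the edge from $y$ to $x$, and this edge contains a point with $m=\beta_{\rm cvx}$. ∎

### B. Achievable Crossing Times

**Proposition 2** (Upper Bound). *For a linear prediction $\mathcal K$ with spread $\beta>0$, there are smooth rest-to-rest motions from $\gamma(0)$ to $\gamma(L)$ that keep the prediction in $\mathcal F_\varepsilon$ and last at most $(\beta J/2+o(1))/\sqrt\varepsilon$.*

*Proof.* Let $\bar v$ be the midpoint of the range of $v$ on $\mathcal K$. For a smooth function $S$ independent of $\varepsilon$, evaluated at $\sqrt\varepsilon\,t$, set

$$x=\gamma(S)+\tfrac\varepsilon2(\sigma^2-\bar v)S'^2\gamma''(S),\qquad y=q(D)x. \tag{6}$$

Taylor expansion gives, uniformly in $f\in\mathcal K$,

$$f(D)x=\gamma\big(S+\sqrt\varepsilon f_1S'+\varepsilon f_2S''\big)+\tfrac\varepsilon2\big(v(f)-\bar v\big)S'^2\gamma''(S)+O(\varepsilon^{3/2}). \tag{7}$$

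The prediction thus lies within $\varepsilon\beta^2\kappa S'^2/4+O(\varepsilon^{3/2})$ of the centerline.

Fix $\delta\in(0,1)$ and let $\varphi=2(1-\delta)\beta^{-1}(\kappa^2+\delta^2)^{-1/4}$. Choose $S$ going from $0$ to $L$, constant near both ends, with $0\le S'\le\varphi(S)$, on an interval of length at most $\int_0^Lds/\varphi+\delta$. For small $\varepsilon$ the prediction stays in $\mathcal F_\varepsilon$. The bound on the length tends to $\beta J/2$ as $\delta\to0$. ∎

These motions have $X=O(\sqrt\varepsilon)$, so they eventually respect any fixed actuator limit. The feedback law of [1] achieves the same time.

**Proposition 3** (Feedback Realization). *Let $\mathcal K$ be a linear prediction with spread $\beta>0$, and let $\delta>0$. For all small $\varepsilon$, there are a reference planner in the sense of [1] and a gain $k_g=O(\varepsilon^{-1/2})$ such that (1) and (3) produce a crossing from rest, with $\Lambda>0$ throughout, in time at most $(\beta J/2+\delta)/\sqrt\varepsilon$.*

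*Proof.* See Appendix A. ∎

The gain has to grow as the corridor narrows, since (3) gives $\|\dot y\|\le k_g\varepsilon$.

### C. Unavoidable Crossing Times

**Lemma 1** (Small States in Bends). *Let $\kappa>0$ on $[s_-,s_+]\subseteq[0,L]$. Suppose that $\gamma$ is nonresonant, or that the certificates are unions of a fixed number of closed convex sets. Then $\|X(t)\|=o(1)$, uniformly over certified motions and times with $s(x(t))\in[s_-,s_+]$.*

*Proof.* See Appendix B. ∎

For real polynomials $f_j,h_j$, the *symbol* of the form $Q=\sum_j\langle f_j(D)w,h_j(D)w\rangle$ is the even polynomial $\sum_j\operatorname{Re}\big(f_j(\mathrm i\omega)h_j(-\mathrm i\omega)\big)$. The following fact is standard [11].

**Lemma 2** (Completion of Squares). *If these polynomials have degree at most $l$ and the symbol $P$ is nonnegative on $\mathbb R$, then $Q=\|G(D)w\|^2+\dot W$. Here $G$ is a real polynomial of degree at most $l$ with $G(0)=\sqrt{P(0)}$, and $W$ is a fixed quadratic form in $w,\dots,w^{(l-1)}$.*

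*Proof.* See Appendix C. ∎

The next result turns finitely many collision-free test points into a speed limit.

**Proposition 4** (Lower Bound). *Let $F_j$ be finitely many real polynomials of degree at most $n$ with $F_j(0)=1$. Let the real weights $a_j$ satisfy $\sum a_j=0$ and $\sum|a_j|\le2$. Suppose that the polynomial*

$$P(\omega)=\omega^{-2}\sum_ja_j|F_j(\mathrm i\omega)|^2$$

*has degree $2n-2$ and is positive on $\mathbb R$. Under either alternative of Lemma 1, every certified crossing that keeps all $F_j(D)x$ in $\mathcal F_\varepsilon$ satisfies*

$$\sqrt\varepsilon\,T\ge\tfrac12\sqrt{P(0)}\,J-o(1).$$

*Proof.* Fix an arc $[s_-,s_+]\subseteq[0,L]$ on which $\kappa>0$. A crossing contains a time interval during which $s(x)$ goes from $s_-$ to $s_+$ without leaving the arc. Disjoint arcs give disjoint time intervals, and finitely many disjoint arcs capture $J$ up to any prescribed error. It therefore suffices to prove the bound for one such interval, with $J$ replaced by $\int_{s_-}^{s_+}\sqrt\kappa$. On this interval $\|X\|=o(1)$ by Lemma 1. Below, $\kappa$ and $\gamma'$ are evaluated at $s(x(t))$.

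*Step 1: the normal coordinate.* Near the arc, define the smooth function

$$\Phi(p)=\langle p-\gamma(s(p)),N(s(p))\rangle,$$

where $N$ is the principal normal. We have $|\Phi|\le\varepsilon$ on $\mathcal F_\varepsilon$. On the centerline $\nabla\Phi=N$, and differentiating $\Phi(\gamma)=0$ twice gives $\Phi''(\gamma',\gamma')=-\kappa$.

Each $p\in B_t$ lies in $\mathcal F_\varepsilon$ within distance $C\|X\|$ of $x$. The component of $p-x$ orthogonal to $\gamma'$ is thus $O(\varepsilon+\|X\|^2)$. By (2), the same holds for the entries of $X$. For fixed linear combinations $w,\tilde w$ of these entries, it follows that

$$\nabla\Phi(x)\cdot w=O(\varepsilon+\|X\|^2),\qquad \Phi''(x)(w,\tilde w)=-\kappa\langle w,\tilde w\rangle+O(E), \tag{8}$$

where $E=\|X\|(\varepsilon+\|X\|^2)$.

*Step 2: a dissipation inequality.* Let $f$ be one of the $F_j$, and write

$$e=f(D)x-x=f_1\dot x+\dot\ell,\qquad \ell=\sum_{i\ge2}f_i\,x^{(i-1)}.$$

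Taylor's formula and (8) give

$$\Phi(f(D)x)=\Phi(x)+\frac d{dt}\big[f_1\Phi(x)+\nabla\Phi(x)\cdot\ell\big]-\frac\kappa2\big(\|e\|^2-2\langle\dot x,\ell\rangle\big)+O(E).$$

As a form in $\dot x$, the last parenthesis has symbol

$$\omega^{-2}\big(|f(\mathrm i\omega)-1|^2+2\operatorname{Re}(f(\mathrm i\omega)-1)\big)=\omega^{-2}\big(|f(\mathrm i\omega)|^2-1\big).$$

Multiply the expansion by $-2a_j$ and sum over $j$. The left side is at most $4\varepsilon$, the undifferentiated terms $\Phi(x)$ cancel, and the quadratic term is $\kappa$ times a form with symbol $P$.

For small $\delta>0$, the hypothesis on $P$ gives $P(\omega)\ge\delta\sum_{i=0}^{n-1}\omega^{2i}$. By Lemma 2, the form equals

$$\|G(D)\dot x\|^2+\delta\|X\|^2+\dot W_0,\qquad G(0)=\sqrt{P(0)-\delta},\quad \deg G\le n-1 .$$

Also $\kappa\dot W_0=\frac d{dt}(\kappa W_0)+O(\|X\|^3)$. Since $\|X\|=o(1)$, the term $\delta\kappa\|X\|^2$ absorbs the cubic errors, and we obtain

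$$\dot W+\kappa\|G(D)\dot x\|^2+c\|X\|^2\le(4+o(1))\varepsilon,\qquad |W|\le C(\varepsilon+\|X\|^2). \tag{9}$$

The function $W$ depends only on $x,\dots,x^{(n-1)}$, so it is continuous even when $y$ jumps.

*Step 3: removing fast entry and exit.* Call a time *slow* if $c\|X\|^2\le10\varepsilon$, with $c$ as in (9). On an interval without slow times, (9) gives $\dot W\le-\frac c2\|X\|^2$ and $|W|\le C\|X\|^2$. Then $W$ is strictly decreasing, and the distance traveled is at most

$$\int\|X\|\,dt\le C\int\frac{|\dot W|}{\sqrt{|W|}}\,dt\le C\sup\sqrt{|W|}=o(1).$$

So slow times exist. Their infimum $t_1$ and supremum $t_2$ satisfy $s(x(t_1))=s_-+o(1)$ and $s(x(t_2))=s_+-o(1)$. By continuity, $W=O(\varepsilon)$ at both times. Moreover $\Delta=t_2-t_1\to\infty$, since $\|\dot x\|=o(1)$. Integrating (9) yields

$$\int_{t_1}^{t_2}\big(\kappa\|G(D)\dot x\|^2+c\|X\|^2\big)\,dt\le(4+o(1))\varepsilon\Delta. \tag{10}$$

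*Step 4: progress along the corridor.* Let $\Psi(p)=\int_{s_-}^{s(p)}\sqrt\kappa$, so that $\|\nabla\Psi(x)\|=(1+O(\varepsilon))\sqrt\kappa$. For any real polynomial $G$ of degree at most $n-1$, write $G(D)\dot x=G(0)\dot x+\dot\ell$, where now $\ell=\sum_{i\ge1}G_ix^{(i)}$. Then

$$\nabla\Psi(x)\cdot G(D)\dot x=\frac d{dt}\big[G(0)\Psi(x)+\nabla\Psi(x)\cdot\ell\big]+O(\|X\|^2),$$

and hence

$$G(0)\big[\Psi(x)\big]_{t_1}^{t_2}\le(1+o(1))\int_{t_1}^{t_2}\sqrt\kappa\,\|G(D)\dot x\|\,dt+C\int_{t_1}^{t_2}\|X\|^2dt+o(1). \tag{11}$$

By (10) and the Cauchy–Schwarz inequality, the right side is at most $(2+o(1))\sqrt\varepsilon\,\Delta+o(1)$. The left side tends to $\sqrt{P(0)-\delta}\int_{s_-}^{s_+}\sqrt\kappa$. Letting $\delta\to0$ completes the proof. ∎

Two test points on the line through the robot and the governor suffice. Let $q_\theta=(1-\theta)q+\theta$, so that $q_\theta(D)x=(1-\theta)y+\theta x$. On the imaginary axis,

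$$|q_\theta|^2-|q_{\theta'}|^2=(\theta'-\theta)\Big[|q|^2-1+(1-\theta-\theta')\,|q-1|^2\Big].$$

The polynomial $\omega^{-2}(|q(\mathrm i\omega)|^2-1)=\omega^{-2}\big(\prod_i(1+\tau_i^2\omega^2)-1\big)$ is positive and has degree $2n-2$. Proposition 4 therefore applies to $q_\theta,q_{\theta'}$ with weights $1,-1$ whenever $\theta<\theta'$ and $\theta+\theta'\le1$. In that case

$$P(0)=(\theta'-\theta)\big[\sigma^2+(1-\theta-\theta')\mu^2\big]. \tag{12}$$

**Theorem 1** (Optimal Governed Crossing Time). *Under the non-overshooting control (1), every smooth corridor satisfies*

$$\lim_{\varepsilon\to0}\sqrt\varepsilon\;T^{\rm cvx}_\varepsilon=\frac{\mu^2+\sigma^2}{4\mu}\int_0^L\sqrt\kappa\,ds ,$$

*and every nonresonant smooth corridor satisfies*

$$\lim_{\varepsilon\to0}\sqrt\varepsilon\;T^{\rm all}_\varepsilon=\frac\sigma2\int_0^L\sqrt\kappa\,ds .$$

*Both limits are achieved by rest-to-rest motions, using the cascade simplex and the braking curve, respectively.*

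*Proof.* Propositions 1 and 2 give the upper bounds. Every certificate contains $y$ and $x$, and $(\theta,\theta')=(0,1)$ gives $P(0)=\sigma^2$ in (12). A convex certificate also contains $q_{\theta_*}(D)x$ for $\theta_*=\beta_{\rm cvx}/\mu\le1$, and $(\theta,\theta')=(0,\theta_*)$ gives $P(0)=\beta_{\rm cvx}^2$. ∎

**Corollary 1** (Price of Convexity). *In every nonresonant corridor with $J>0$,*

$$\frac{T^{\rm cvx}_\varepsilon}{T^{\rm all}_\varepsilon}\longrightarrow\frac12\Big(\frac\mu\sigma+\frac\sigma\mu\Big)\le\frac{n+1}{2\sqrt n},$$

*with equality exactly when all roots coincide.*

The inequality follows from $1\le\mu/\sigma\le\sqrt n$. The limit depends on neither the shape of the corridor nor the dimension.

## IV. Speed Limits for Governed Robots: Example Motion Predictions

### A. Vandermonde Simplexes

The Vandermonde simplex of [1], [4] is the linear prediction whose vertices are $q$ and the truncations of $q(z)/(1+\tau_1z)$ to degrees $0,\dots,n-1$. It contains the braking curve by [4, Theorem 1].

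**Proposition 5** (Optimality of Vandermonde Simplexes). *The spread $\beta_{\rm V}$ of the Vandermonde simplex satisfies*

$$\beta_{\rm V}^2=\beta_{\rm cvx}^2+\big((\mu-\tau_1)^2-\sigma^2\big)_+\le5\beta_{\rm cvx}^2 .$$

*If $J>0$, crossings that keep this simplex in $\mathcal F_\varepsilon$ at all times can attain the convex limit of Theorem 1 if and only if $\mu-\tau_1\le\sigma$.*

*Proof.* See Appendix D. ∎

The condition is equivalent to $2\sum_{2\le i<j}\tau_i\tau_j\le\tau_1^2$, so it always holds for $n\le2$. For roots evenly spaced over $[-2,-1]$, as in [1], we have $\tau_1=1$. The left side is then $2/3$ for $n=3$ and at least $3/2$ for $n\ge4$. With these gains, the condition holds exactly up to order three.

### B. Ellipsoids

The ellipsoids of [1] and [3] are centered at the governor. This alone costs at least a factor of two, however the shape is adapted to the state.

**Proposition 6** (Centered Predictions). *Crossings certified by convex sets symmetric about $y(t)$ satisfy*

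$$\sqrt\varepsilon\,T\ge\tfrac12(\beta_{\rm cvx}+\mu)J-o(1),$$

*where $\beta_{\rm cvx}+\mu\ge2\beta_{\rm cvx}$. For a fixed Lyapunov matrix and small $\varepsilon$, crossings that keep the projected Lyapunov ellipsoid of [1] in $\mathcal F_\varepsilon$ satisfy $T\ge c/\varepsilon$.*

*Proof.* A symmetric certificate contains $2y-x$, and $(\theta,\theta')=(-1,\theta_*)$ gives $P(0)=(\beta_{\rm cvx}+\mu)^2$ in (12). The projected Lyapunov ellipsoid contains a ball of radius $c\|X\|$, whereas $\mathcal F_\varepsilon$ contains no ball of radius greater than $\varepsilon$. Hence $\|\dot x\|\le C\varepsilon$. ∎

### C. Unions of Convex Sets

**Proposition 7** (Number of Convex Pieces). *Fix $k\ge1$, and let $T^{(k)}_\varepsilon$ be the infimal crossing time when certificates are unions of $k$ closed convex sets. In a nonresonant corridor,*

$$\frac J2\max\Big(\sigma,\frac\mu{2k}\Big)-o(1)\le\sqrt\varepsilon\,T^{(k)}_\varepsilon\le\frac J2\sqrt{\sigma^2+\frac{\mu^2}{4k^2}}+o(1).$$

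*Proof.* See Appendix E. ∎

The two constants differ by a factor of at most $\sqrt2$. When $J>0$ and the roots lie in $[-2,-1]$, order $\sqrt n$ convex pieces are thus necessary and sufficient to come within a constant factor of the unrestricted limit.

## V. Speed Limits for Governed Robots: Circular Corridors and Numerical Values

### A. Exact Speed Limit in a Circular Corridor

A circular corridor, the first test environment in [1], can be treated without a limit. Take the free space $\{p\in\mathbb R^2:R_1\le\|p\|\le R_2\}$ with $0<R_1<R_2$, and let $\psi$ be the polar angle of $x$. Define $\omega_*>0$ by

$$\prod_{i=1}^n(1+\tau_i^2\omega_*^2)=R_2^2/R_1^2 .$$

**Theorem 2** (Maximal Angular Speed). *Assume (1) and $R_2/R_1\le\sqrt e$. Every certified motion satisfies*

$$\int_0^T|\dot\psi|\,dt\le\omega_*T+C\qquad\text{for all }T,$$

*where $C$ depends only on $q,R_1,R_2$. If also $2n\ln(R_2/R_1)\le\pi^2$, which is automatic for $n\le9$, then uniform rotation at rate $\omega_*$ along the inner wall is certified.*

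*Proof.* Put $\alpha_i=\arctan(\tau_i\omega_*)$, so that $\prod\cos\alpha_i=R_1/R_2$. Since $\alpha^2\le-2\ln\cos\alpha$,

$$\sum\sin^2\alpha_i\le\sum\alpha_i^2\le2\ln(R_2/R_1)\le1. \tag{13}$$

The function $H(\lambda)=\prod(1+\tau_i^2\lambda)$ is convex for $\lambda\ge0$. Let $h_0+h_1\lambda$ be its tangent at $\omega_*^2$. Then $h_1>0$, and $h_0=H(\omega_*^2)(1-\sum\sin^2\alpha_i)\ge0$ by (13).

The form $\|y\|^2-h_0\|x\|^2-h_1\|\dot x\|^2$ in $x$ has the nonnegative symbol $H(\omega^2)-h_0-h_1\omega^2$. Lemma 2 gives

$$R_2^2\ge\|y\|^2\ge R_1^2(h_0+h_1\dot\psi^2)+\dot W\ge R_2^2+2R_1^2h_1\omega_*\big(|\dot\psi|-\omega_*\big)+\dot W.$$

The state, and hence $W$, is bounded by (2). Integration proves the first claim.

For the second claim, identify $\mathbb R^2$ with $\mathbb C$ and take $x=R_1e^{\mathrm i\omega_*t}$, so that $|y|=R_2$. Fix $t$ and rotate the plane so that $y(t)=R_2$. The cascade vertices are $R_2\prod_{i>j}(1+\mathrm i\omega_*\tau_i)^{-1}$. Their arguments lie in $[-\pi,0]$, because $\sum\alpha_i\le\sqrt{2n\ln(R_2/R_1)}\le\pi$. By (4), $\operatorname{Im}b_t\le0$ and

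$$b_t(u)=R_2\,\mathbb E\,e^{-\mathrm i\omega_*(\xi-u)_+}.$$

Thus $|b_t|\le R_2$ and $b_t'=\mathrm i\omega_*(b_t-R_2\pi_n(u))$. It follows that

$$\frac d{du}|b_t|^2=-2\omega_*R_2\,\pi_n(u)\operatorname{Im}b_t\ge0,$$

so $|b_t(u)|\ge|b_t(0)|=R_1$. ∎

### B. Constants for Evenly Spaced Roots

The table lists the factor $\beta$ in the leading term $\beta J/(2\sqrt\varepsilon)$ for the orders and roots simulated in [1]. The unrestricted column assumes a nonresonant corridor.

| $n$ | Unrestricted (optimal) | Convex (optimal) | Vandermonde (achieved) | Centered convex (lower bound) |
|---|---|---|---|---|
| 2 | 1.118 | 1.167 | 1.167 | 2.667 |
| 3 | 1.302 | 1.474 | 1.474 | 3.641 |
| 4 | 1.474 | 1.806 | 2.124 | 4.656 |

Suppose that $J>0$ and that the planner and gain are tuned as in Proposition 3. In the narrow-corridor limit, replacing the Vandermonde simplex by any other prediction then saves at most 4.2%, 11.8% and 30.7% of the travel time for $n=2,3,4$, respectively.

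For these roots $\sigma=\Theta(\sqrt n)$ and $\beta_{\rm cvx}=\Theta(n)$. A slowdown with increasing order, as observed in [1], therefore persists even under exact prediction. Convexity raises its rate from $\sqrt n$ to $n$.

## VI. Conclusions

For non-overshooting PhD control, we determined the leading term of the optimal governed crossing time in narrow smooth corridors. The result covers all such corridors for convex prediction, and all nonresonant ones for unrestricted prediction. With a suitable planner, gain and prediction, the governor law of [1] comes arbitrarily close to both limits. At low order, Vandermonde simplexes leave little room for improvement. At high order with comparable roots, gaining more than a constant factor over them requires nonconvex prediction.

We have not determined the exact constants for unions of $k\ge2$ convex sets, for centered predictions, or for Vandermonde simplexes when $\mu-\tau_1>\sigma$. Controllers with complex roots also remain open.

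## References

[1] A. İşleyen, N. van de Wouw, and Ö. Arslan, "From low to high order motion planners: Safe robot navigation using motion prediction and reference governor," arXiv:2202.12816, 2022.

[2] Ö. Arslan and D. E. Koditschek, "Smooth extensions of feedback motion planners via reference governors," *IEEE ICRA*, 2017.

[3] Z. Li, Ö. Arslan, and N. Atanasov, "Fast and safe path-following control using a state-dependent directional metric," *IEEE ICRA*, 2020; arXiv:2002.02038.

[4] Ö. Arslan and A. İşleyen, "Vandermonde trajectory bounds for linear companion systems," arXiv:2302.10995, 2023.

[5] Ö. Arslan, "Time governors for safe path-following control," arXiv:2212.01444, 2022.

[6] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Automatic Control*, vol. 36, 1991.

[7] A.-N. Poo, J. G. Bollinger, and G. W. Younkin, "Dynamic errors in type 1 contouring systems," *IEEE Trans. Industry Applications*, vol. IA-8, 1972.

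[8] M. Duan and C. Okwudire, "Minimum-time cornering for CNC machines using an optimal control method with NURBS parameterization," *Int. J. Advanced Manufacturing Technology*, 2016.

[9] D. E. McClure and R. A. Vitale, "Polygonal approximation of plane convex bodies," *J. Math. Anal. Appl.*, vol. 51, 1975.

[10] R. Ait-Haddou, Y. Sakane, and T. Nomura, "Gelfond–Bézier curves," *Computer Aided Geometric Design*, vol. 30, 2013.

[11] J. C. Willems and H. L. Trentelman, "On quadratic differential forms," *SIAM J. Control Optim.*, vol. 36, 1998.

## Appendix: Proofs

### A. Proof of Proposition 3

As in Proposition 2, choose $s_0<0$ and $s_1>L$ in the interior of $I$, a margin $\eta>0$, and a smooth $\varphi>0$ such that

$$\beta^2\kappa\varphi^2/4\le1-2\eta,\qquad \int_{s_0}^{s_1}ds/\varphi<\beta J/2+\delta .$$

For any sufficiently small $\varphi_0>0$, we can lower $\varphi$ on a short interval so that it equals $\varphi_0$ near $s_0$ and both inequalities remain true. Solve $S'=\varphi(S)$ with $S(0)=s_0$, and let $(\bar x,\bar y)$ be given by (6).

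Let $x$ be the response to $\bar y$ from rest at $\bar y(0)$. The difference $x-\bar x$ solves the homogeneous equation. Its initial data are multiples of $\gamma'(s_0)$ of size $O(\sqrt\varepsilon\varphi_0)$, up to errors $O(\varepsilon\varphi_0^2)+o(\varepsilon)$. Here and below, the $O$-constants do not depend on $\varphi_0$. For $f\in\mathcal K$ we therefore have

$$f(D)(x-\bar x)=\lambda\gamma'(s_0)+O(\varepsilon\varphi_0^2)+o(\varepsilon),\qquad |\lambda|\le C\sqrt\varepsilon\,\varphi_0e^{-ct}.$$

For $t\le\varepsilon^{-1/4}$, the argument $\tilde s$ of $\gamma$ in (7) satisfies $|\tilde s-s_0|\le C\sqrt\varepsilon\varphi_0(1+t)$. Hence

$$\gamma(\tilde s)+\lambda\gamma'(s_0)=\gamma(\tilde s+\lambda)+O(\varepsilon\varphi_0^2).$$

For later times, $\lambda=o(\varepsilon)$. Choosing first $\varphi_0$ and then $\varepsilon$ small gives $\Lambda\ge\eta\varepsilon$ until $S=s_1$, by which time the robot has crossed.

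It remains to construct the planner. We have $\bar y=\Gamma_\varepsilon(S)$, where $\Gamma_\varepsilon\to\gamma$ in $C^1$ on a neighborhood of $[s_0,s_1]$. So $\Gamma_\varepsilon$ is a smooth embedded arc, and it lies in the interior of $\mathcal F_\varepsilon$. On a thin closed cylinder around it, with tubular coordinates $(s,\zeta)$, take the vector field

$$\dot s=\sqrt\varepsilon\,\varphi(s)\chi(s),\qquad \dot\zeta=-\zeta .$$

Here $\chi$ is smooth, equals $1$ for $s\le s_1$, and has a single zero slightly beyond $s_1$, where it changes sign. This field is Lipschitz, points inward on the boundary, and has one asymptotically stable equilibrium that attracts the cylinder.

Let $r$ be this field divided by $k_g$. For $k_g=C/(\eta\sqrt\varepsilon)$ with $C$ large, we have $\|r(\bar y)\|\le\eta\varepsilon\le\Lambda$. Thus $(x,\bar y)$ solves (1) and (3) during the crossing. ∎

### B. Proof of Lemma 1

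By (2), $X$ is uniformly bounded. If the claim fails, then along a sequence $\varepsilon\to0$ the braking curves converge uniformly to a nonconstant braking curve. It lies in $\gamma(I)$ and starts in $\gamma([s_-,s_+])$. Being connected, it contains a nondegenerate subarc on which $\kappa>0$. This is impossible if $\gamma$ is nonresonant.

Under the second alternative, the Blaschke selection theorem shows that this subarc is covered by finitely many convex subsets of $\gamma(I)$. If such a subset has more than one point, each of its points lies on a straight piece of $\gamma$ and has $\kappa=0$. So these sets cover only finitely many points of the subarc, a contradiction. ∎

### C. Proof of Lemma 2

By spectral factorization, the even nonnegative polynomial $P$ equals $|G(\mathrm i\omega)|^2$ for a real $G$ of degree at most $l$ with $G(0)\ge0$. The form $Q-\|G(D)w\|^2$ then has zero symbol. Apply repeatedly

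$$\langle w^{(i)},w^{(j)}\rangle=\tfrac d{dt}\langle w^{(i)},w^{(j-1)}\rangle-\langle w^{(i+1)},w^{(j-1)}\rangle\qquad(j\ge i+2)$$

and $\langle w^{(i)},w^{(i+1)}\rangle=\frac12\frac d{dt}\|w^{(i)}\|^2$. This reduces the form to $\dot W+\sum_i\lambda_i\|w^{(i)}\|^2$. Discarding the total derivatives does not change the symbol, so $\sum\lambda_i\omega^{2i}\equiv0$ and all $\lambda_i$ vanish. ∎

### D. Proof of Proposition 5

The vertices $y$ and $x$ have $(m,v)=(0,0)$ and $(\mu,\sigma^2)$. The truncation of degree one has $(m,v)=(\tau_1,\sigma^2-(\mu-\tau_1)^2)$, and all higher truncations have $(m,v)=(\tau_1,\tau_1^2)$.

Since $\sigma^2-(\mu-\tau_1)^2\le\tau_1^2$ and $\tau_1\le\beta_{\rm cvx}$, every vertex satisfies (5). As in Proposition 1, $\max v=\beta_{\rm cvx}^2$. The minimum of the concave function $v$ is attained at a vertex, which gives the formula for $\beta_{\rm V}$. The bound by $5\beta_{\rm cvx}^2$ follows from $\mu\le2\beta_{\rm cvx}$.

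If $\mu-\tau_1\le\sigma$, Proposition 2 gives the convex limit. Otherwise, apply Proposition 4 to the polynomials $q$, $1+(\mu-\tau_1)z$ and $q_{\theta_*}$, with weights $1-\lambda$, $\lambda$ and $-1$. At $\lambda=0$, the polynomial $P$ is positive and has the maximal degree $2n-2$, so the same holds for small $\lambda>0$. Then

$$P(0)=\beta_{\rm cvx}^2+\lambda\big((\mu-\tau_1)^2-\sigma^2\big)>\beta_{\rm cvx}^2. \qquad\blacksquare$$

### E. Proof of Proposition 7

Along the braking curve, $m=\mathbb E(\xi-u)_+$ decreases continuously from $\mu$ to $0$. Cut the curve into $k$ arcs on which $m$ changes by $\mu/k$, and take their closed convex hulls. By the law of total variance, $0\le v\le\sigma^2+\mu^2/(4k^2)$ on each hull. Proposition 2 gives the upper bound.

The lower bound with $\sigma$ follows from Theorem 1. For the other term, work on one curved arc as in the proof of Proposition 4. Intersect each convex piece with $\operatorname{conv}B_t$, so that it lies within $o(1)$ of $x$ by Lemma 1. If $p,p'$ belong to one piece and $\rho=\|p-p'\|$, then the component of $p-p'$ orthogonal to $\gamma'(s(p))$ is $O(\varepsilon+\rho^2)$. Hence

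$$4\varepsilon\ge2\Phi\big(\tfrac{p+p'}2\big)-\Phi(p)-\Phi(p')=\tfrac14(\kappa+o(1))\rho^2+O(\varepsilon\rho).$$

Each piece thus has diameter at most $(4+o(1))\sqrt{\varepsilon/\kappa}$. The connected set $B_t$ is covered by $k$ such closed pieces, so

$$\sqrt\kappa\,\|y-x\|\le(4k+o(1))\sqrt\varepsilon,\qquad \|X\|=O(\sqrt\varepsilon).$$

Apply (11) to the whole passage through the arc, of duration $\Delta$, with $G(z)=(q(z)-1)/z$. Here $G(0)=\mu$ and $G(D)\dot x=y-x$, so

$$\mu\int_{s_-}^{s_+}\sqrt\kappa\,ds\le(4k+o(1))\sqrt\varepsilon\,\Delta+o(1).$$

Summing over disjoint curved arcs completes the proof. ∎
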